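# Minimal time spiking with a slow opsin: steady light at a saddle-node, resonant blinks at a subcritical Hopf bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal time problem for the first spike of a neuron model of any dimension driven by a light-gated channel, in the limit where the channel is slower than the neuron by a factor $\varepsilon\to0$. We assume that constant light destabilizes the resting state while the photoconductance is still rising, and that the orbits leaving the bifurcating equilibrium cross the spike threshold in a nondegenerate way. We describe every optimal control outside a final interval of bounded length. At a saddle-node, the light stays on. At a subcritical Hopf bifurcation, it is switched off a number of times of order $\varepsilon^{-1/2}|\log\varepsilon|^{-1/4}$, once per subthreshold period, and the durations of these blinks follow an explicit semicircle law. We verify the assumptions on the channel for the 3-states and 4-states models of ChR2, and those on the neuron for the FitzHugh-Nagumo model with a range of thresholds.

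## Introduction

Optogenetics excites neurons through light-gated ion channels, or opsins, such as Channelrhodopsin-2 (ChR2). Renault, Thieullen and Trélat [14] asked which light stimulus takes a resting neuron to its first spike in minimal time. They examined the singular extremals of planar neuron models coupled to a 3-states model of ChR2. They treated the 4-states model and the complete Hodgkin-Huxley model numerically.

Their computations divide the models into two classes. For the FitzHugh-Nagumo and Hodgkin-Huxley models the computed control is a single pulse, a behavior they call physiological. For the Morris-Lecar model it switches several times, and it can produce a spike when constant light fails. The property of the neuron responsible for this division was not identified.

We identify such a property when the opsin is slow compared with the neuron. It is the bifurcation by which the resting state disappears or loses stability, that is, the property underlying Hodgkin's classes of excitability [6, 15]. We assume that this bifurcation is reached during the rising phase of the photoconductance and is followed by a nondegenerate crossing of the threshold. Outside a final interval of bounded length, we then obtain the following.

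- At a saddle-node, every optimal control keeps the light on.
- At a subcritical Hopf bifurcation, every optimal control is bang-bang with a diverging number of short dark intervals, which we call blinks. We find the asymptotics of their number, positions and durations.

The blinks fill a vanishing fraction of the time. For analytic models they nevertheless save a fixed fraction of the latency, and they can trigger a spike that constant light never triggers. The FitzHugh-Nagumo model, for the thresholds treated in Section 3.2, belongs to the second class.

The mechanism is the delayed loss of stability. Neishtadt [11] proved that an analytic ramp passes a Hopf point without producing oscillations for a slow time of order one. He also found that the delay drops to order $(\varepsilon|\log\varepsilon|)^{1/2}$ under finite smoothness. Baer, Erneux and Rinzel [1] studied the delay in the FitzHugh-Nagumo model and its reduction by resonant forcing, and Berglund [2] suppressed it by feedback. It is also classical that neurons near a Hopf bifurcation prefer resonant pulse trains [7]. These works do not determine an optimal input.

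Optimal stimuli have been obtained for phase models [10] and, numerically, for an energy cost [17]. Borsotti, Kuehn and Sensi [4] solve minimal time problems with a control on the slow variable of a planar entry-exit system, where the fast variable does not oscillate. To our knowledge, the structure of the optimal passage through a Hopf point, and in particular the semicircle law, is new.

Our results are asymptotic. They do not cover the value $\varepsilon=1$ simulated in [14], supercritical bifurcations, or noise. For the Morris-Lecar and Hodgkin-Huxley models they are conditional on properties of the phase portrait that we do not prove.

Section 1 sets the assumptions and recalls the maximum principle. Section 2 states and proves the main results. Section 3 treats the final interval for planar models and discusses the classical neuron models. The Appendix verifies the assumption on the opsin.

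## 1 Preliminaries

### 1.1 Neuron models and their first bifurcation

We consider
$$\dot x=f(x,\gamma):=f_0(x)+\gamma f_1(x),\qquad x\in\mathbb R^n,\tag{1.1}$$
with $f_0,f_1$ smooth. Here $x_1$ is the membrane potential and $\gamma\ge0$ is the photoconductance divided by the capacitance. For a conductance-based model $f_1=(V_{ChR2}-x_1)\mathbf e_1$, but Section 2 does not use this form. A spike occurs when $x_1$ reaches $V_s$. We assume that trajectories stay in a fixed compact set until then. The *frozen system* is (1.1) with $\gamma$ constant.

**(H1)** There is a continuous curve of equilibria $x_e(\gamma)$, $0\le\gamma\le\gamma_*$, contained in $\{x_1<V_s\}$ and linearly stable for $\gamma<\gamma_*$. The neuron starts from $x_e(0)$.

**(H2)** At $x_*=x_e(\gamma_*)$ one of the following occurs, all other eigenvalues having negative real parts.

- **(SN)** A generic saddle-node bifurcation.
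- **(AH)** An Andronov-Hopf bifurcation with simple eigenvalues $\pm i\omega$, transversal crossing and positive first Lyapunov coefficient. Moreover, $f_1(x_*)$ has a nonzero component in the critical eigenspace.

Let $\mathcal W$ be the union of the nonconstant orbits of $f(\cdot,\gamma_*)$ that tend to $x_*$ as $t\to-\infty$. It is a curve in case (SN) and a surface in case (AH).

**(H3)** Every orbit in $\mathcal W$ enters $\{x_1>V_s\}$. Until it does, $\mathcal W$ is not tangent to $\{x_1=V_s\}$ at any point of the orbit.

By the reduction theorem [16, Chapter 5] and normal form theory [9], there is a $\gamma$-dependent chart $(\zeta,w)$ near $x_*$, of any prescribed finite smoothness, in which the frozen system is $\dot\zeta=F(\zeta,\gamma)$, $\dot w=M(\zeta,w,\gamma)w$. The matrix $M(0,0,\gamma_*)$ is Hurwitz. When $\gamma$ varies,
$$\dot\zeta=F(\zeta,\gamma)+\dot\gamma\,h,\qquad \dot w=Mw+\dot\gamma\,\tilde h,\tag{1.2}$$
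where $(h,\tilde h)$ is the derivative of the chart with respect to $\gamma$ at fixed $x$.

In case (SN), $\zeta\in\mathbb R$, $F(\zeta,\gamma_*)=\zeta^2+O(\zeta^3)$ and $\alpha:=\partial_\gamma F(0,\gamma_*)>0$. In case (AH), $\zeta\in\mathbb C$ and
$$F=\Lambda(s,\gamma)\zeta+O(|\zeta|^7),\qquad s=|\zeta|^2,\qquad \Lambda=\lambda(\gamma)+\ell_1(\gamma)s+\ell_2(\gamma)s^2,$$
with
$$\lambda(\gamma_*)=i\omega,\quad \omega>0,\quad\alpha:=\operatorname{Re}\lambda'(\gamma_*)>0,\quad \operatorname{Re}\ell_1(\gamma_*)>0.$$
Put $h_*=h(0,0,\gamma_*)$. Differentiating $f(x_e(\gamma),\gamma)=0$ shows that the $\zeta$-component of $f_1(x_*)$ is $i\omega h_*$. Hence $h_*\ne0$.

### 1.2 Photocycles

The vector $z$ of occupation probabilities of the states of the opsin obeys
$$\dot z=\varepsilon(A_0+uA_1)z,\qquad\gamma=gz,\qquad u\in[0,u_{max}].$$
Here $g$ is a nonnegative row vector, and the initial state $z_0$ is dark adapted: $A_0z_0=0$ and $gz_0=0$. Both ChR2 models of [12, 14] have this form.

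Small $\varepsilon$ describes either an opsin with its measured constants acting on a fast neuron, or a slow opsin [3] in dim light. We call $\tau=\varepsilon t$ the slow time.

Put $A=A_0+u_{max}A_1$, $B=u_{max}A_1$ and
$$\nu=1-u/u_{max},\qquad D(t)=\int_0^t\nu .$$
Then $\dot z=\varepsilon(A-\nu B)z$, and $D$ measures the time spent in the dark. The response to constant light is $\bar\gamma(\tau)=ge^{A\tau}z_0$. Let $k(\tau,z)=ge^{A\tau}Bz$, so that $\bar\gamma'(\tau)=k(\tau,z_0)$.

**(H4)** There is $\tau_*>0$ with $\bar\gamma(\tau_*)=\gamma_*$ such that $k(\tau,z)>0$ for all $\tau\in[0,\tau_*]$ and all $z$ reachable in slow time at most $\tau_*$.

For both ChR2 models, (H4) only means that $\bar\gamma$ reaches $\gamma_*$ before its first critical point (see the Appendix). By compactness, $k$ remains bounded below slightly beyond $\tau_*$. On that range Duhamel's formula gives
$$c\,\varepsilon D(t)\le\bar\gamma(\varepsilon t)-\gamma(t)=\varepsilon\int_0^t\nu(t')\,k\big(\varepsilon(t-t'),z(t')\big)dt'\le C\varepsilon D(t).\tag{1.3}$$
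We shall use the two positive constants
$$\beta=\bar\gamma'(\tau_*),\qquad \kappa=gBe^{A\tau_*}z_0 .$$
The first is the slope of the photoconductance at the bifurcation. The second is the drop in that slope when the light is switched off.

### 1.3 The Pontryagin Maximum Principle

Let $T$ be the minimal spiking time and $\bar T\in(0,\infty]$ the spiking time under constant light. The system is affine in $u$, so an optimal control exists as soon as a spike is possible. By the maximum principle [13] it comes with row vectors $(p_x,P)$ such that
$$\dot p_x=-p_x\partial_xf,\qquad \dot P=-Wg-\varepsilon P(A-\nu B),\qquad W:=p_xf_1(x),$$
with $p_x(T)=\pm\mathbf e_1$ and $P(T)=0$. The Hamiltonian
$$H=p_xf+\varepsilon P(A-\nu B)z$$
is a nonnegative constant. The switching function is $\varphi=PBz$: the light is on where $\varphi>0$ and off where $\varphi<0$.

If $\Psi$ denotes the transition matrix of the equation for $z$, then
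$$P(t)=\int_t^TW(t')\,g\Psi(t',t)\,dt',\qquad \Psi(t',t)=e^{\varepsilon A(t'-t)}+O(\varepsilon D(T)).\tag{1.4}$$
Direct differentiation gives
$$\dot\varphi=-W\,gBz+\varepsilon P(BA-AB)z,\qquad \ddot\varphi=-p_x[f_0,f_1]\,gBz+O(\varepsilon|p_x|+\varepsilon^2|P|),\tag{1.5}$$
where $[f_0,f_1]=\partial_xf_1\,f_0-\partial_xf_0\,f_1$.

## 2 Minimal time control with a slow opsin

### 2.1 Main results

Throughout, $\varepsilon$ is small and $t_*=\tau_*/\varepsilon$. The positive constants $c,C$ and the terms $o(1)$ are uniform over all optimal controls.

**Theorem 1.** *Assume (H1)–(H4) in case (SN). Then every optimal control equals $u_{max}$ on $[0,T-C]$. Moreover $\varepsilon T\to\tau_*$ and $\bar T=T+O(\varepsilon)$.*

In case (AH), set $L=\log(1/\varepsilon)$ and
$$t_e=\Big(\frac{L}{2\alpha\beta\varepsilon}\Big)^{1/2},\qquad t_b=\Big(\frac8L\Big)^{1/4}\frac1{\sqrt{\alpha\kappa\varepsilon}},\qquad Y=\Big(\frac8L\Big)^{1/4}\sqrt{\frac\beta\kappa}.$$

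**Theorem 2.** *Assume (H1)–(H4) in case (AH). Then*
$$T=t_*+t_e\big(1+O(L^{-1}\log L)\big),$$
*and every optimal control has the following structure on $[0,T-C]$.*

*(i) It has no singular arc. It equals $u_{max}$ except on $N$ intervals, the blinks, on which it vanishes. The blinks lie in $\{|t-t_*|\le(1+o(1))t_b\}$, and*
$$N\sim\frac{\omega t_b}\pi=\frac\omega\pi\,\frac{8^{1/4}}{\sqrt{\alpha\kappa}}\;\varepsilon^{-1/2}L^{-1/4}.$$

*(ii) The interval $\{|t-t_*|\le2t_b\}$ is covered by a grid of times $\theta_i$ with $\theta_{i+1}-\theta_i=2\pi/\omega+o(1)$. Each blink lies within $o(1)$ of some $\theta_i$, and there is at most one blink near each $\theta_i$. Its duration, taken as zero if there is none, is*
$$\frac{2Y}\omega\left[\Big(1-\frac{(\theta_i-t_*)^2}{t_b^2}\Big)_+^{1/2}+o(1)\right].$$

*(iii) The total duration of the blinks is asymptotic to $\kappa^{-1}\big(2\beta/(\alpha\varepsilon L)\big)^{1/2}$.*

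The next statement compares this control with constant light. Part (a) is Neishtadt's theorem [11], and part (b) follows by his method.

**Proposition 1.** *Assume (H1) and (H2) in case (AH), with $f_0,f_1$ analytic.*

*(a) Under (H4), there is $c_1>0$ such that $\varepsilon\bar T\ge\tau_*+c_1$.*

*(b) Suppose that $\bar\gamma$ increases up to a peak at $\tau_p$ and stays bounded away from $\bar\gamma(\tau_p)$ outside each neighborhood of $\tau_p$. There is $\delta_0>0$ such that, if $g$ is rescaled so that $\gamma_*<\bar\gamma(\tau_p)<\gamma_*+\delta_0$, then $\bar T=\infty$ for small $\varepsilon$.*

Thus, under (H1)–(H4), $\limsup T/\bar T<1$. In situation (b), blinking fires the neuron and constant light does not.

### 2.2 Reduction to a neighborhood of the bifurcation

Fix a small radius $r$ in the chart, then $\delta\ll r^2$, and put $t_\delta=(\tau_*-\delta)/\varepsilon$. Since $\dot\gamma=O(\varepsilon)$, the theory of slowly varying systems [8, Section 9.6] gives the following.

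**Lemma 1.** *Let $\delta'>0$, and consider a time interval on which $\gamma\le\gamma_*-\delta'$. If $x-x_e(\gamma)=O(\varepsilon)$ at its start, this holds throughout, and $|p_x(t)|\le Ce^{-c(t'-t)}|p_x(t')|$ for $t\le t'$ in the interval.*

In the chart we write $p_x\,\delta x=\operatorname{Re}(p\,\delta\zeta)+q\,\delta w$.

**Lemma 2.** *(a) Suppose that at a time $t_r$ before the spike we have $|\zeta|=r$ (with $\zeta>0$ in case (SN)), $w=O(\varepsilon)$ and $\gamma=\gamma_*+o(1)$. Then the spike occurs before $t_r+C$. If the control is optimal, then $|p_x|+|P|\le C$ on $[t_r,T]$ and $|p(t_r)|\ge c$.*

*(b) If $\varepsilon T\le\tau_*+o(1)$, then $\varepsilon T\to\tau_*$ and $\varepsilon D(T)\to0$. An optimal trajectory stays in the chart, with $w=O(\varepsilon)$, from $t_\delta$ until the first time $t_r$ at which $|\zeta|=r$. Part (a) applies at that time.*

*Proof.* (a) Along subsequences, the trajectory after $t_r$ converges on bounded intervals to an orbit in $\mathcal W$. Condition (H3) and the compactness of $\{|\zeta|=r,\ w=0\}$ bound the remaining time. The limit of $p_x(T)$ does not annihilate the tangent space of $\mathcal W$, and this space is transported by the linearized flow. At time $t_r$ the restriction of $p_x$ to it is $p$.

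(b) By Lemma 1, for each $\delta'>0$ the function $\gamma$ exceeds $\gamma_*-\delta'$ at some time $t\le T$. By (1.3), $\varepsilon t\ge\tau_*-C\delta'$ and $\varepsilon D(t)\le C\delta'+o(1)$. Since $D(T)\le D(t)+T-t$, the two limits follow, and $\gamma(t)=\bar\gamma(\varepsilon t)+o(1)$.

Lemma 1 places the trajectory in the chart at $t_\delta$ and forces $\gamma(t_r)=\gamma_*+o(1)$. The bound on $w$ follows from (1.2). In case (SN) the exit cannot occur at $\zeta=-r$, where $F>0$. ∎

On $[t_\delta,t_r]$, the adjoint of (1.2) gives, in a suitable norm,
$$\dot p=-p\,\partial_\zeta F+O\big(\varepsilon(|p|+|q|)\big),\qquad \frac{d}{dt}|q|\ge c|q|-C\varepsilon|p|.\tag{2.1}$$
Here $p\,\partial_\zeta F$ denotes the action of the real differential on the covector $p$. In particular $|q(t)|\le C+C\varepsilon\sup_{[t,t_r]}|p|$.

### 2.3 The saddle-node

*Proof of Theorem 1.* Under constant light, $\dot\zeta\ge c\delta'$ in the chart once $\gamma\ge\gamma_*+\delta'$. Lemmas 1 and 2(a) therefore give $\varepsilon\bar T\to\tau_*$, so Lemma 2(b) applies to optimal controls.

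At $t_r$ we have $0\le H=pF+O(\varepsilon)$ and $F\ge c$, hence $p(t_r)\ge c$. Since $\partial_\zeta F=O(r)$, by (2.1) the ratio $\varrho=|q|/p$ satisfies $-\dot\varrho\le-c\varrho+C\varepsilon(1+\varrho^2)$. It follows that $p>0$ and $\varrho\le Ce^{-c(t_r-t)}+C\varepsilon$ on $[t_\delta,t_r]$.

The $\zeta$-component of $f_1(x_*)$ is $\alpha$. Therefore $W\ge\alpha p/2$ on $[t_\delta,t_r-C_1]$ for some constant $C_1$. By (1.4) and (H4), $\varphi(t)$ is the integral of $W$ over $[t,T]$ against a weight lying between two positive constants. Two pieces of this integral may be negative.

The piece over $[t_r-C_1,T]$ is bounded. For each fixed $K$, the trajectory on $[t_r-K,t_r]$ converges to an arc of $\mathcal W$ on which $\partial_\zeta F>0$. So $p\ge c$ on that interval, with $c$ independent of $K$. For large $K$, the integral over $[t_r-K,t_r-C_1]$ dominates the bounded piece.

The piece over $[0,t_\delta]$ is $O(p(t_\delta))$ by Lemma 1. On $[t_\delta,t_{\delta/2}]$ we have $\partial_\zeta F\le-c$, so $p$ increases. That interval contributes at least $c\,p(t_\delta)/\varepsilon$.

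Hence $\varphi>0$ on $[0,t_r-K]$. The optimal trajectory is then $O(\varepsilon)$-close to the one under constant light, and it crosses the target transversally by (H3). This gives $\bar T=T+O(\varepsilon)$. ∎

### 2.4 The subcritical Hopf bifurcation

We set
$$\sigma=\alpha\beta,\qquad \mu_e=\sigma\varepsilon t_e=\sqrt{\sigma\varepsilon L/2},\qquad t_0=t_*-2t_e,\qquad t_1=t_*+t_e/2,$$
and $\mu(t)=\operatorname{Re}\lambda(\gamma(t))$, $\bar\mu(t)=\operatorname{Re}\lambda(\bar\gamma(\varepsilon t))$. Note that $\mu_et_e=L/2$. By (1.3),
$$c\varepsilon D\le\bar\mu-\mu\le C\varepsilon D,\qquad \bar\mu=\sigma\varepsilon(t-t_*)+O(\varepsilon L)\quad\text{for }|t-t_*|\le2t_e.\tag{2.2}$$

We first estimate the optimal trajectory, and then follow the adjoint backward through $[t_1,T]$ and $[t_0,t_1]$.

**Lemma 3.** *We have $T=t_*+t_e+O(\mu_e^{-1}\log L)$. Every optimal control satisfies*
$$D(t_1)\le C\mu_e^{-1}\log L,\qquad D(T)=o(t_e).$$
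*Moreover $|\zeta|\le C\sqrt\varepsilon$ on $[t_\delta,t_*]$, $|\zeta|\le L^C\varepsilon^{7/16}$ on $[t_*,t_1]$, and $|\zeta(t_1)|\ge L^{-C}\varepsilon^{7/16}$.*

*Proof.* We first bound $T$ from above with a test control. Let $N_0=\lfloor1/\mu_e\rfloor$. Switch the light off during the first half of each of the $N_0$ periods of length $2\pi/\omega$ that follow $t_*$, and keep it on otherwise.

Put $h_0=h(0,0,\gamma)$ and $\xi=\zeta+\varepsilon\,(gAz)\,h_0/\lambda(\gamma)$. By (1.2),
$$\dot\xi=F(\xi,\gamma)-\varepsilon\nu\,(gBz)\,h_0+O(\varepsilon|\xi|+\varepsilon^2).$$
Up to $t_*$ we have $\nu=0$ and $\mu\le0$, so $\xi=O(\varepsilon)$. During the $N_0$ periods, $\int|\lambda-i\omega|=O(\varepsilon N_0^2)=o(1)$. The contributions of the dark intervals therefore add in phase, and at the end $|\xi|\ge c\varepsilon N_0\ge c\sqrt{\varepsilon/L}$.

From then on
$$\frac d{dt}\log|\xi|\ge\bar\mu-C\varepsilon N_0+c|\xi|^2,\qquad \varepsilon N_0t_e=O(1).$$
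By (2.2), $|\xi|^2$ reaches $\mu_e$ before $t_*+t_e+C\mu_e^{-1}\log L$. The last term then brings $|\zeta|$ to $r$ within a time $C/\mu_e$. Lemma 2(a) gives the upper bound, which also reads
$$\int_{t_*}^T\bar\mu\le L/4+C\log L.\tag{2.3}$$

Now take an optimal control. In the chart,
$$\frac d{dt}|\zeta|\le(\mu+C|\zeta|^2)|\zeta|+C\varepsilon .$$
Before $t_*$ we have $\mu\le-c\varepsilon(t_*-t)$. As long as $|\zeta|\le\varepsilon^{2/5}$, Gronwall's inequality gives $|\zeta|\le C\sqrt\varepsilon$, so this bound holds on $[t_\delta,t_*]$.

Let $\hat t$ be the first time at which $|\zeta|=(\varepsilon/L)^{1/4}$. Since $\int_{t_*}^{\hat t}|\zeta|^2=O(1)$,
$$|\zeta(t')|\le C\big(|\zeta(t)|+\varepsilon t_e\big)\exp\int_t^{t'}\mu_+\qquad(t_*\le t\le t'\le\hat t).\tag{2.4}$$
Taking $t=t_*$ and $t'=\hat t$ gives $\int_{t_*}^T\mu_+\ge L/4-C\log L$. Since $\mu_+\le\bar\mu-\min(\bar\mu,c\varepsilon D)$, we obtain the lower bound on $T$. With (2.3) we also obtain
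$$\int_{t_*}^T\min(\bar\mu,c\varepsilon D)\le C\log L .$$

On $[t_1,T]$ we have $\bar\mu\ge\mu_e/3$ and $D\ge D(t_1)$, which gives the bound on $D(t_1)$. If $D(T)\ge\delta't_e$ for a fixed small $\delta'$, the last $\delta't_e/2$ units of time would contribute $cL$ to the integral. Hence $D(T)=o(t_e)$.

Finally, $\int_{t_*}^{t_1}\bar\mu=L/16+o(1)$ and $\int_{t_1}^T\bar\mu=3L/16+O(\log L)$. The last two bounds on $\zeta$ follow from (2.4) on $[t_*,t_1]$ and on $[t_1,\hat t]$. ∎

We now introduce
$$J=p\zeta,\qquad R=\operatorname{Re}\Lambda(s,\gamma).$$
Equation (2.1) becomes
$$\dot p=-\Lambda p-2\operatorname{Re}(J\,\partial_s\Lambda)\bar\zeta+O\big((s^3+\varepsilon)|p|+\varepsilon|q|\big),$$
and hence
$$\dot J=-2s\operatorname{Re}(J\,\partial_s\Lambda)+\dot\gamma\,ph+O\big((s^3+\varepsilon)|J|+\varepsilon|\zeta||q|\big).\tag{2.5}$$

**Lemma 4.** *On $[t_1,t_r]$, the function $s$ increases, $R\asymp\mu_e+s$, $\dot s\asymp sR$ and $|q|\le C$. There is a real number $I_1=O(1)$ such that on this interval*
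$$RJ=\frac\mu{\mu_e}I_1+O(s)+o(1).\tag{2.6}$$
*Moreover $|I_1|+H\ge c$.*

*Proof.* By (2.2) and Lemma 3, $\mu\asymp\mu_e$ on $[t_1,t_r]$, so $R\asymp\mu_e+s$. With $\chi=s^3+\varepsilon/|\zeta|$ we have $\dot s=2s(R+O(\chi))$. Since $\varepsilon/|\zeta(t_1)|=o(\mu_e)$, the function $s$ increases and $\dot s\asymp sR$. Consequently
$$\int_{t_1}^t\chi\le Cs(t)^2+o(1),\qquad \int_{t_1}^{t_r}\frac{\varepsilon s}{\mu_eR}\,dt\le\frac{C\varepsilon}{\mu_e^2}=o(1).\tag{2.7}$$

We work on the largest subinterval ending at $t_r$ on which $|p|\le1/\varepsilon$. There $|q|\le C$. Put
$$\Gamma=\Lambda-i\operatorname{Im}\lambda(\gamma),\qquad I=\frac{\mu_e}\mu\operatorname{Re}(\Gamma J),\qquad b=\operatorname{Im}J,\qquad K=|I|+R|b|.$$
Since $\Gamma=\mu+O(s)$ and $\operatorname{Re}\Gamma=R$, we have $R|J|\le CK$.

The first term of (2.5) is real, so
$$\dot b=O(\chi K/R+\varepsilon).$$
In the derivative of $\operatorname{Re}(\Gamma J)$, the contribution $-2sR\operatorname{Re}(J\partial_s\Lambda)$ of that term cancels the leading part of $\dot s\operatorname{Re}(J\partial_s\Lambda)$. What remains is $\dot\mu\operatorname{Re}J+O(\chi K+\varepsilon)$. Since $\operatorname{Re}(\Gamma J)=\mu\operatorname{Re}J+O(s|J|)$ and $\dot\mu=O(\varepsilon)$,
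$$\dot I=O\Big(\chi K+\frac{\varepsilon s}{\mu_eR}K+\varepsilon\Big).$$

Integrate both equations backward from $t_r$, using (2.7) and $R(t)\le CR(t')$ for $t\le t'$. This gives
$$\sup K\le C+(C_0r^4+o(1))\sup K,$$
with $C_0$ independent of $r$. Thus $K\le C$ if $r$ is small. Then $|p|\le C/(R|\zeta|)\le L^C\varepsilon^{-15/16}$, so our subinterval is all of $[t_1,t_r]$.

With $I_1=I(t_1)$, the same equations give $I=I_1+O(s^2)+o(1)$ and $Rb=O(R)+o(1)$. This proves (2.6).

For the last assertion fix a small $s_0$. The part of the trajectory with $s\ge s_0$ has bounded duration, and on it
$$|\dot I|+|\dot b|\le Cs^2(|I|+|b|)+o(1),\qquad \int s^2dt\le Cr^2 .$$
By Lemma 2(a), $|I|+|b|\ge c$ at the time when $s=s_0$, with $c$ independent of $s_0$. At that time $P$ is bounded and $\mu\sim\mu_e$. Therefore
$$H=\operatorname{Re}(pF)+o(1)=I-\omega b+O(s_0^2)+o(1).$$
Taking $s_0$ small yields $|I_1|+H\ge c$. ∎

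To express the switching function, put
$$Q(t)=\int_t^TW,\qquad S=\operatorname{Re}(ph)+q\tilde h,\qquad\Pi=\varepsilon(Q-S).$$
Add a constant to $\gamma(\cdot)$ and pair the resulting first variation with the adjoint. In the original coordinates the derivative of this pairing is $W$. In the chart the pairing is larger by $S$, and by (1.2) its derivative is
$$G=\operatorname{Re}(J\,\partial_\gamma\Lambda)+O\big(s^3|J|+\varepsilon|p|+\varepsilon|q|\big).$$
Hence
$$\dot\Pi=-\varepsilon G,\qquad \Pi(t_r)=O(\varepsilon).\tag{2.8}$$
The equation for $P$ gives, for $t\ge t_0$,
$$P(t)=Q(t)g+O\Big(\varepsilon t_e\sup_{[t,T]}|Q|\Big).\tag{2.9}$$
On $[t_1,t_r]$, Lemma 4 gives
$$RG=\alpha\frac\mu{\mu_e}I_1+O(s)+o(1).\tag{2.10}$$

We call a quantity *negligible* if it is $O(L^{-l})$ for every $l$, and we write $\simeq$ for equality up to a negligible term. We rescale the adjoint by setting
$$\psi=\varepsilon h_*p,\qquad j=\mu_eJ.$$

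**Lemma 5.** *On $[t_0,t_1]$ we have $|\psi|+|q|\le L^C$ and*
$$\psi(t)\simeq\psi(t_*)\exp\Big(-\int_{t_*}^t\lambda\Big),\qquad j(t)\simeq-\kappa\mu_e\int_{t_0}^t\nu\psi,\tag{2.11}$$
$$\Pi(t)\simeq\Pi(t_1)+\frac1{\sigma t_e}\int_t^{t_1}\operatorname{Re}\big(\lambda'(\gamma_*)j\big),\qquad \frac{\varepsilon\varphi}{gBz}\simeq\operatorname{Re}\psi+\Pi.\tag{2.12}$$
*At the endpoints,*
$$j(t_1)=I_1+o(1),\quad \Pi(t_1)=\frac{I_1}{2\beta}+o(1),\quad |p_x(t_0)|\le L^C,\quad H\le C|\Pi(t_0)|+o(1).$$

*Proof.* At $t_1$ we have $R\sim\mu$, so (2.6) gives the value of $j(t_1)$. The time spent in $\{s\ge\mu_e/L\}$ is $O(\mu_e^{-1}\log L)=o(t_e)$, and $R\sim\mu$ on the rest of $[t_1,t_r]$. Integrating (2.10) gives
$$\Pi(t_1)=\varepsilon\big(\alpha I_1+o(1)\big)\frac{t_e}{2\mu_e}=\frac{I_1}{2\beta}+o(1).$$

On $[t_0,t_1]$, Lemma 3 gives
$$\dot p=-\lambda p+O(L^C\varepsilon^{7/8}|p|+\varepsilon|q|).$$
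The backward amplification on this interval is at most $Ce^{L/16}$, and $|p(t_1)|\le L^C\varepsilon^{-15/16}$. Together with the bound on $q$ that follows (2.1), this yields $|p|\le L^C/\varepsilon$ and $|q|\le L^C$.

Next solve the same equation from $t_*$ in both directions. The propagators are at most $L^C$, by (2.2) and the bound on $D(t_1)$. This gives the formula for $\psi$. Since $\int_{t_0}^{t_*}\mu\le-L+o(1)$, it also gives $|p(t_0)|\le L^C$.

We have $|J|\le L^C\varepsilon^{-9/16}$ and $|\gamma-\gamma_*|+|z-e^{A\tau_*}z_0|\le L^C\sqrt\varepsilon$. Thus (2.5) reads
$$\dot J=(\beta-\kappa\nu)\psi+O(L^C\varepsilon^{5/16}).$$
Since $\dot\psi=-i\omega\psi+O(L^C\sqrt\varepsilon)$, we have $\int_{t_0}^t\psi=O(L^C)$. Also $J(t_0)=O(L^C\sqrt\varepsilon)$. Multiplying by $\mu_e$ gives the formula for $j$.

Similarly $G=\operatorname{Re}(\lambda'(\gamma_*)J)+O(L^C\varepsilon^{-1/16})$, so (2.8) gives the formula for $\Pi$. In particular $\varepsilon|Q|\le L^C$ on $[t_0,T]$, and (2.9) gives the formula for $\varphi$. Finally, at $t_0$ we have $f=O(\sqrt\varepsilon)$ and $\varepsilon P\simeq\Pi g$. This gives the bound on $H$. ∎

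*Proof of Theorem 2.* The value of $T$ is given by Lemma 3. Put
$$y=\sqrt{\sigma\varepsilon}\,(t-t_*),\qquad m=|\psi(t_*)|,\qquad\eta=L^{-1/2}\log L .$$
By Lemma 3, $D(t_1)\le C\eta/\sqrt\varepsilon$. By (2.2) and Lemma 5, on $[t_0,t_1]$ and up to negligible terms,
$$|\psi|=m\,e^{-y^2/2+O(\eta|y|)},\qquad |j|\le Cm\log L,\qquad |\Pi(t)-\Pi(t_*)|\le Cm\eta|y|.\tag{2.13}$$
Lemma 5 then gives $|I_1|+H\le Cm\log L+o(1)$, and Lemma 4 gives $m\ge c/\log L$. Negligible terms therefore remain negligible after division by $m$.

*Step 1: location of the darkness.* We claim that $\Pi(t_*)\ge(1-o(1))m$. Otherwise, along a subsequence, (2.12) and (2.13) would make $\varphi$ negative on a fixed fraction of every period, in a fixed range of $y$ around $0$. This would give $D(t_1)\ge c/\sqrt\varepsilon$, a contradiction.

It follows from (2.12) and (2.13) that $\varphi>0$ on $[t_0,t_1]$, except possibly where $y=o(1)$ or $|y|\ge c/\eta$. In the second region $\psi$ is negligible. In the first, $\varphi\le0$ implies
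$$\operatorname{Re}\psi\le-(1-o(1))m,\qquad |\psi|\le(1+o(1))m,$$
and so $\psi=-(1+o(1))m$.

Let $D_0$ be the integral of $\nu$ over $\{|y|\le1\}$. By (2.11),
$$j\simeq0\quad(y\le-1),\qquad j\simeq(1+o(1))\kappa\mu_emD_0\quad(y\ge1),$$
and the modulus of the latter expression bounds $|j|$ in between. Evaluating at $t_1$, and then using (2.12), we obtain
$$I_1=\kappa\mu_emD_0+o(1),\qquad \Pi(t)=\frac{I_1}\beta\Big(1-\frac{(t-t_*)_+}{t_e}\Big)+o(1)\quad\text{on }[t_0,t_1].\tag{2.14}$$

In particular $H\le C|I_1|+o(1)$, and Lemma 4 now gives $I_1\ge c$. Hence $\varphi>0$ in the region $|y|\ge c/\eta$ as well. Also $D_0>0$, which forces $\Pi(t_*)\le(1+o(1))m$. Thus $m\sim\Pi(t_*)\sim I_1/\beta$, and (2.14) yields
$$D_0\sim\frac\beta{\kappa\mu_e}.\tag{2.15}$$

*Step 2: the semicircle.* Write
$$\psi\simeq-m\,e^{-y^2/2+O(\eta|y|)}e^{-i\vartheta},\qquad \dot\vartheta=\operatorname{Im}\lambda(\gamma)=\omega+o(1).$$
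Let $\theta_i$ be the times at which $\vartheta\in2\pi\mathbb Z$, and let $\tilde\vartheta$ be the distance from $\vartheta$ to $2\pi\mathbb Z$. Define $Y_0=o(1)$ by $\Pi(t_*)=m(1-Y_0/2)$.

By Step 1, $\varphi\le0$ requires $y=o(1)$ and $\tilde\vartheta=o(1)$. We have
$$\eta|y|\le\frac{y^2}{\log L}+\eta^2\log L,\qquad \eta^2\log L=o(L^{-1/2}).$$
In that region, (2.12) and (2.13) therefore give
$$\frac{2\varepsilon\varphi}{m\,gBz}=(1+o(1))(y^2+\tilde\vartheta^2)-Y_0+o(L^{-1/2}).\tag{2.16}$$

The variable $y$ changes by $O(\sqrt\varepsilon)$ per period. The time spent in a small disc $\{y^2+\tilde\vartheta^2\le\rho^2\}$ is therefore $(1+o(1))\rho^2/(2\sqrt{\sigma\varepsilon})+O(1)$. Comparing (2.16) with (2.15), we find
$$Y_0\sim\frac{2\beta\sqrt{\sigma\varepsilon}}{\kappa\mu_e}=Y^2 .$$
Up to a factor $1+o(1)$ in the radius, the set $\{\varphi\le0\}$ is thus the disc $\{y^2+\tilde\vartheta^2\le Y^2\}$.

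At $x_*$ we have $[f_0,f_1]=-\partial_xf\,f_1$, whose $\zeta$-component is $\omega^2h_*$. By (1.5),
$$\varepsilon\ddot\varphi=-\kappa\omega^2\operatorname{Re}\psi+o(1).$$
Hence $\varphi$ is strictly convex on each arc $\{\tilde\vartheta\le\pi/4\}$ with $|y|\le1$. Each such arc contains at most one blink and no singular arc. Since $Y=\sqrt{\sigma\varepsilon}\,t_b$, statements (i) and (ii) on $[t_0,t_1]$ follow from the description of the disc, and (iii) is (2.15).

*Step 3: the interval $[t_1,T-C]$.* Since $I_1\ge c$, (2.10) gives $G\ge c/R$ for $s\le s_0$, with $s_0$ small. Using $\dot s\asymp sR$ in (2.8), we get for $s\le s_0/2$
$$\frac\Pi\varepsilon\ge\frac c{R^2}-C,\qquad |S|\le\frac C{R|\zeta|}+C .$$
Now $R/|\zeta|\le C|\zeta|+o(1)$. So there is a fixed $s_1>0$ such that, for $s\le s_1$, the function $Q$ is large and comparable to the decreasing function $\Pi/\varepsilon$. By (2.9), $\varphi>0$ there. The time from $s=s_1$ to the spike is bounded.

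*Step 4: the interval $[0,t_0]$.* On $[t_\delta,t_0]$ we have $\mu\le-\mu_e$ and $s=O(\varepsilon)$. Equation (2.1), the bound on $p_x(t_0)$ and Lemma 1 give
$$\int_0^{t_0}|W|\le L^C/\mu_e=o(1/\varepsilon).$$
Since $\varepsilon P(t_0)=(I_1/\beta)g+o(1)$, formula (1.4) yields
$$\varepsilon\varphi(t)=\frac{I_1}\beta\,k\big(\tau_*-\varepsilon t,z(t)\big)+o(1).$$
This is positive by (H4). ∎

### 2.5 Constant light at the Hopf bifurcation

*Proof of Proposition 1.* Let $\tau_0=\tau_*$ in (a) and $\tau_0=\tau_p$ in (b). The branch $x_e$ continues analytically through $\gamma_*$. On a small complex disc $\{|\tau-\tau_0|\le2\delta\}$, put $X_0=x_e(\bar\gamma)$ and define $X_{l+1}$ near $X_0$ by
$$f(X_{l+1},\bar\gamma)=\varepsilon X_l' .$$
Shrink the radius by $K\varepsilon$ at each step. For large $K$, Cauchy's estimate shows that $\sup|X_{l+1}-X_l|$ is at least halved at each step.

After $\lfloor\delta/(K\varepsilon)\rfloor$ steps we obtain a function $X=X_0+O(\varepsilon)$ that solves (1.1) on $[\tau_0-\delta,\tau_0+\delta]$ up to an error $O(e^{-c/\varepsilon})$. In (b), the constant $c$ is uniform as $\delta_0\to0$.

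In a norm adapted to the linearization, the difference $d=|x-X|$ satisfies
$$\dot d\le(\bar\mu+C\varepsilon+Cd)\,d+Ce^{-c/\varepsilon}.$$
It is $O(\varepsilon)$ at slow time $\tau_0-\delta$, by Lemma 1. It is exponentially small at $\tau_0-\delta/2$, because $\bar\mu\le-c$ in between. It remains so as long as $\int\bar\mu_+\,d\tau$ stays below a fixed positive constant. This proves (a).

In (b), this condition holds up to $\tau_p+\delta$ if $\delta_0$ is small. Afterwards $\bar\gamma$ stays bounded away from $\gamma_*$ from below, and Lemma 1 applies for all later times. ∎

## 3 Application to some neuron models

From now on $f_1=(V_{ChR2}-x_1)\mathbf e_1$.

### 3.1 Planar models

For a neuron with one recovery variable, the final interval can be described as well.

**Proposition 2.** *Assume (H1)–(H4), with $n=2$ and $V_{ChR2}$ above the potential of $x_*$. Suppose that the components of $f$ satisfy $\partial_2f^1<0$, $\partial_1f^2>0$ and $\partial_2f^2<0$ at $x_*$ and along $\mathcal W$ up to the target.*

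*(a) In case (SN), suppose that $\dot x_1>0$ along $\mathcal W$ up to the target. If $V_s<V_{ChR2}$, the optimal control is constant. If $V_s>V_{ChR2}$, it has exactly one switching.*

*(b) In case (AH) with $V_s<V_{ChR2}$, every optimal control is bang-bang on $[0,T]$, with $2N+O(1)$ switchings.*

*Proof.* On $[T-C,T]$ the extremal converges, along subsequences, to an orbit in $\mathcal W$ and its adjoint.

(a) The two components of the kernel vector at $x_*$ have the same sign, and $\ddot x_2=\partial_1f^2\,\dot x_1+\partial_2f^2\,\dot x_2$. Hence $\dot x_2>0$ along the limit orbit. We have $p_x(T)=\mathbf e_1$ and $p_1\dot x_1+p_2\dot x_2=H>0$.

Going backward, $p_2\le0$ as long as $p_1>0$, and then the last identity keeps $p_1$ positive. So $W$ has the sign of $V_{ChR2}-x_1$. By (1.5), $\varphi$ converges in $C^1$ to $\kappa\int_t^TW$, which is positive at $T-C$ if $C$ is large. This function has a simple zero at $T$. It has no other zero if $V_s<V_{ChR2}$, and exactly one other, which is simple, if $V_s>V_{ChR2}$.

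(b) The vectors $f_1$ and $[f_0,f_1]$ are independent, because $(V_{ChR2}-x_1)\,\partial_1f^2\neq0$. By (1.5), each time in $[T-C,T]$ has a neighborhood of fixed size on which $\varphi$ is strictly monotone, strictly convex or strictly concave. Its number of zeros is therefore bounded. ∎

### 3.2 The FitzHugh-Nagumo model

The model is
$$\dot v=v-\tfrac13v^3-w+\gamma(V_{ChR2}-v),\qquad\dot w=c(v+a-bw),$$
with the usual constants $(a,b,c)=(0.7,0.8,0.08)$.

**Proposition 3.** *If $V_{ChR2}\ge2$ and $0<V_s\le0.15$, then (H1)–(H3) hold in case (AH), with $\gamma_*<0.15$.*

For either ChR2 model, as soon as $\bar\gamma$ exceeds $\gamma_*$ during its initial rise, the optimal controls are therefore bang-bang, and their number of switchings diverges as in Theorem 2. The range of $V_s$ covers the upstroke just past $v=0$, starting from rest at $v\approx-1.2$. It does not include the value $1.5$ used in the simulations of [14].

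*Proof.* The equilibria are given by
$$\gamma=\frac{v^3/3+v/4+7/8}{V_{ChR2}-v},$$
which increases with $v$ from the resting potential up to $V_{ChR2}$. The determinant of the linearization is positive because $b<1$. Its trace is $0.936-v^2-\gamma$.

The trace is negative for $v\le-0.968$. It is positive at $v=-0.88$, where $\gamma<0.149$. Between these values its derivative is positive, since $d\gamma/dv<0.5$. There is thus a transversal Hopf point at $v=-m$, with $0.88<m<0.968$.

At $\gamma_*$, put $\xi=v+m$ and $\eta=bc\,\xi-(w-w_*)$. The system takes the Liénard form
$$\dot\xi=\eta-\Phi(\xi),\qquad\dot\eta=-\mathcal G'(\xi),$$
where
$$\Phi=\tfrac13\xi^3-m\xi^2,\qquad \mathcal G'=\omega^2\xi+bc\,\Phi,\qquad \mathcal G(0)=0,\qquad\omega^2=c-b^2c^2 .$$
We have $\mathcal G'(\xi)/\xi>0$. Set $m_0^2=\omega^2/(2bc)=0.593$. In the variable $X=\operatorname{sign}(\xi)\sqrt{2\mathcal G}/\omega$,
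$$\Phi=-mX^2+\tfrac13(1-m^2/m_0^2)X^3+O(X^4).$$
The cubic coefficient is negative, so the first Lyapunov coefficient is positive.

To prove (H3) we use Filippov's classical comparison for Liénard systems. Let $\xi_-(Z)<0<\xi_+(Z)$ be the solutions of $\mathcal G(\xi)=Z$, and put $\Phi_\pm(Z)=\Phi(\xi_\pm(Z))$. These functions are locally Lipschitz, and $\Phi_+<\Phi_-$ for small $Z>0$.

Suppose that $\Phi_+=\Phi_-$ at some $Z>0$, and put $\Sigma=\xi_++\xi_-$. Dividing the equalities for $\Phi$ and $\mathcal G$ by $\xi_+-\xi_-$ gives
$$\Sigma^2-\xi_+\xi_-=3m\Sigma,\qquad 6m\Sigma-\Sigma^2=12(m^2-m_0^2).$$
Hence $\Sigma>0$ and
$$\xi_+^2=3m\Sigma-\Sigma\xi_->6(m^2-m_0^2)>(m+0.15)^2 .$$
So $\Phi_+<\Phi_-$ as long as $\xi_+\le m+0.15$.

A periodic orbit in $\{v\le0.15\}$ would consist of two graphs $Z_\pm(\eta)$ over one interval, vanishing at both ends and satisfying $Z_\pm'=\Phi_\pm(Z_\pm)-\eta$. By comparison, $Z_+<Z_-$ at the right end, a contradiction.

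The unique equilibrium is repelling and orbits are bounded. By the Poincaré-Bendixson theorem, every nonconstant orbit enters $\{v>0.15\}$. The tangency condition is void, since $\mathcal W$ is open. ∎

### 3.3 The Morris-Lecar and Hodgkin-Huxley models

Assumptions (H1)–(H3) concern only the frozen system, and Theorems 1 and 2 place no restriction on its dimension. For a conductance-based model, the condition on $f_1$ in (AH) is automatic if the potential of $x_*$ differs from $V_{ChR2}$. Indeed, a left eigenvector with zero first component would be an eigenvector of the diagonal block of the gates, whose spectrum is real.

Under an injected current, numerical bifurcation analysis gives a subcritical Hopf point for the Hodgkin-Huxley model [5]. For the Morris-Lecar model it gives a saddle-node or a subcritical Hopf point, depending on the constants [15]. We expect the same pictures under a photoconductance, but we have not proved (H1)–(H3) for these models.

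### 3.4 Conclusions

Under (H1)–(H4), and for a slow opsin, the two classes proposed in [14] correspond to the two bifurcations. Repeated switching, and the possible failure of constant light, are general features of the subcritical Hopf case and are not peculiar to the Morris-Lecar model.

To leading order, the photocycle enters only through $\tau_*$, $\beta$ and $\kappa$, and the number of blinks depends on it only through $\kappa$. The 3-states and 4-states models therefore have optimal controls of the same shape, as was observed numerically in [14].

## Appendix. Assumption (H4) for the ChR2 models

Write $U=u_{max}$ and suppose that $\bar\gamma'>0$ on $[0,\tau_*]$.

**The 3-states model.** Light acts only on the transition from the dark adapted closed state, of occupancy $z_c$, to the open state. Thus $Bz=z_cBz_0$ and $k(\tau,z)=z_c\bar\gamma'(\tau)$. Since $z_c\ge e^{-U\tau_*}$, (H4) holds for all rate constants.

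**The 4-states model.** We use the constants of [14]. The rates are as follows.

| Transition | Rate | Transition | Rate |
|---|---|---|---|
| $c_1\to o_1$ | $0.5u$ | $c_2\to o_2$ | $0.1u$ |
| $o_1\to c_1$ | $0.13$ | $o_2\to c_2$ | $0.025$ |
| $o_1\to o_2$ | $0.053$ | $o_2\to o_1$ | $0.023$ |
| $c_2\to c_1$ | $0.004$ | | |

The conductance is proportional to $o_1+0.05\,o_2$, and we normalize the factor to one. Let $(C_1,O_1,O_2,C_2)$ be the entries of $ge^{A\tau}$ on the states $(c_1,o_1,o_2,c_2)$. Put $\phi_i=O_i-C_i$ and $\Theta=C_1-C_2$. Then
$$k=U(0.5\,c_1\phi_1+0.1\,c_2\phi_2),\qquad \bar\gamma'=0.5\,U\phi_1 .$$
We know that $\phi_1>0$ and $c_1\ge e^{-0.5U\tau_*}$, so it suffices to show $\phi_2>0$. We have
$$\begin{aligned}
\phi_1'&=-(0.13+0.5U)\phi_1-0.053(\phi_1+\Theta-\phi_2),\\
\phi_2'&=-(0.048+0.1U)\phi_2+0.023\phi_1+0.019\,\Theta,\\
\Theta'&=U(0.5\phi_1-0.1\phi_2)-0.004\,\Theta,
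\end{aligned}$$
with initial values $(\phi_1,\phi_2,\Theta)=(1,0.05,0)$.

Let $X=a\phi_1+\Theta-\phi_2$, with $a=0.1$ if $U\ge0.1$ and $a=4$ otherwise. The functions $\phi_2,\Theta,X$ are positive for small $\tau>0$. Consider the first time at which one of them vanishes.

- If $\phi_2=0$, then $\phi_2'>0$.
- If $\Theta=0$, then $\Theta'\ge U(0.5-0.1a)\phi_1>0$.
- If $X=0$, then $X'\ge(0.45U-0.036)\phi_1>0$ for $a=0.1$, and $X'\ge(0.285-1.5U)\phi_1>0$ for $a=4$.

Each case is a contradiction. Hence (H4) holds for every $u_{max}>0$.
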